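# A Short Proof, and the Range of Validity, of Two-stage Bayesian Selection Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Mukhopadhyay and Dutta (2024) asserts that a two-stage Bayesian procedure recovers a sparse linear model when $\log p\asymp n^r$. It assumes that small models missing a true covariate lie at squared distance at least of order $n^{1-s}\vee\log p$ from the true mean. We give a one-page proof for $r+s<1$, based on one event for the noise and three bounds on a ridge residual. No proof can cover the whole printed statement: we show that it is false for $1-s\le r<1$, and that no design meets its hypotheses for $r=1$. The short proof therefore covers all exponents for which the theorem is true and not vacuous. It needs only a separation of order $d\log p$, where $d$ is the screening size, and this order cannot be lowered.

*Key words:* Model selection consistency; Screening consistency; Ridge residual; Identifiability.

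**AMS Subject Classifications:** 62F15; 62J05.

## 1. Introduction

When covariates far outnumber observations, variables are often selected in two steps. A screening step keeps $d$ of the $p$ covariates, and a finer search is then run on those that remain (Fan and Lv, 2008).

On the frequentist side, Xiong (2014) gave conditions under which every model of a given size that contains the true one fits better than every model of that size that does not. Guo *et al.* (2020, Theorem 2.3) proved that best subset selection keeps all true covariates under a separation of order $d\log p$.

On the Bayesian side, concentration of the posterior on the true model was established by Narisetty and He (2014), Yang *et al.* (2016) and Li *et al.* (2023), under other priors or design conditions. Mukhopadhyay and Dutta (2024), henceforth MD, use the posterior for both steps and allow a prior variance of order $p^\delta$ for arbitrarily small $\delta>0$. Their Theorem 3 asserts consistency of the resulting procedure. We know of no argument for it other than theirs.

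In this paper, we settle that assertion for all of its exponents $0<r\le1$ and $0<s<1/2$.

| Exponents | Status of MD's Theorem 3 | Reference |
|---|---|---|
| $r<1-s$, which includes all $r\le 1/2$ | True | Theorem 1, Corollary 1 |
| $1-s\le r<1$ | False | Theorem 2 |
| $r=1$ | Vacuous | Proposition 1 |

MD's argument uses three lemmas and a separate theorem for each stage. It compares ridge residuals with least squares residuals, factors their ratios, and treats a cross term separately. We write the ridge residual as a minimum and compare it directly with the squared length of the noise. One trial coefficient gives the upper bound, dropping the penalty gives the lower bounds, and the same bounds serve both stages.

The ingredients are classical. The ridge interpretation of the marginal likelihood appears, for example, in Li *et al.* (2023). The allowance of about $2\log p$ per spurious covariate is familiar from Foster and George (1994) and Chen and Chen (2008). Our screening bound is a posterior analogue of the results of Xiong and of Guo *et al.* Counting only $2^d$ models in the second stage, and multiplying the bounds for the two stages, follow MD. Proposition 1 uses a standard volume argument; see Verzelen (2012) for the degeneracy of designs in this regime. We have not found the counterexample of Theorem 2 in the literature.

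Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. The proofs are in Section A, with the consistency proof in Section A.2.1.

## 2. The prior setup and the two-stage procedure

Let $X$ be a non-random $n\times p$ matrix with columns $x_1,\dots,x_p$. A model is a nonempty set $\gamma\subseteq\{1,\dots,p\}$. Its columns form the matrix $X_\gamma$, and $\Pi_\gamma$ is the orthogonal projection onto their span. The data are
$$\mathbf y=\mu+\mathbf e,\qquad \mu=X_{\gamma_c}\beta,\qquad \mathbf e\sim N(0,\sigma^2I_n),$$
where the true model $\gamma_c$ has size $k$. A *supermodel* is a model containing $\gamma_c$. We put $\Delta(\gamma)=\|(I-\Pi_\gamma)\mu\|^2$. Dependence on $n$ is suppressed, and $\asymp$ denotes equality of orders.

### 2.1. Posterior probability

MD include each covariate with prior probability $1/p$, give the included coefficients the prior $N(0,g\sigma^2I)$, and give $\sigma^2$ the Jeffreys prior. The posterior probability of $\gamma$ is then proportional to
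$$w(\gamma)=(p-1)^{-|\gamma|}\det(I+gX_\gamma'X_\gamma)^{-1/2}R_\gamma^{-n/2},\tag{1}$$
where $R_\gamma=\mathbf y'\{I-X_\gamma(I/g+X_\gamma'X_\gamma)^{-1}X_\gamma'\}\mathbf y$. Completing the square gives
$$R_\gamma=\min_b\left\{\|\mathbf y-X_\gamma b\|^2+\|b\|^2/g\right\}.\tag{2}$$

### 2.2. The two stages

Let $\mathcal G_d$ be the class of models of size $d$. It splits into the supermodels $\mathcal G_{1,d}$ and the non-supermodels $\mathcal G_{2,d}$. For a class $\mathcal C$, let $P(\cdot\mid\mathcal C,\mathbf y)$ be the distribution on $\mathcal C$ proportional to $w$.

**Stage 1: Screening.** Draw $\gamma^\star$ from $P(\cdot\mid\mathcal G_d,\mathbf y)$.

**Stage 2: Model selection.** Draw the final model from $P(\cdot\mid\mathcal G^\star,\mathbf y)$, where $\mathcal G^\star$ is the class of submodels of $\gamma^\star$.

The true model is returned with probability
$$P_2(\gamma_c\mid\mathbf y)=\sum_{\gamma^\star\in\mathcal G_{1,d}}P(\gamma^\star\mid\mathcal G_d,\mathbf y)\,P(\gamma_c\mid\mathcal G^\star,\mathbf y).\tag{3}$$

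## 3. Model selection consistency

**Assumptions:** In our notation, MD assume the following for all large $n$.

(A1) $p=\exp(b_0n^r)$ up to rounding, with $b_0>0$ and $0<r\le1$.

(A2) The true model is unique, $k$ is fixed, and $\|\mu\|^2=O(n)$.

(A3) For $|\gamma|=O(\log n)$, the eigenvalues of $X_\gamma'X_\gamma$ lie in $[\tau_{\min},n^2\tau_{\max}]$, where $\tau_{\min}$ and $\tau_{\max}$ are positive constants.

(A4) Every non-supermodel with $|\gamma|=O(\log n)$ satisfies
$$\Delta(\gamma)>\Delta_0:=\max\{\delta_0n^{1-s},\,4\sigma^2k\log p\},$$
where $\delta_0>0$ and $0<s<1/2-\xi$ for some $\xi>0$.

MD state that (A3) gives full rank to every model of size $O(\log n)$, and we read it accordingly. Weaker readings are considered in Proposition 1.

**Claim** (MD, Theorem 3)**:** *Assume (A1)–(A4), $d\asymp\log n$, and $g\asymp p^\delta$ with $0<\delta<2$. Then $P_2(\gamma_c\mid\mathbf y)\to1$ in probability.*

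### 3.1. Consistency of the two-stage procedure

Fix $0<\epsilon\le\delta/40$. In place of (A1), (A3) and (A4), we need only the following for all large $n$.

(B1) $k\le d$, $\;d\log n=o(\log p)$ and $d\log p\le\epsilon n$.

(B2) The eigenvalue bounds of (A3) hold for $|\gamma|\le d$.

(B3) Every non-supermodel with $|\gamma|\le d$ satisfies $\Delta(\gamma)\ge25\sigma^2d\log p$.

**Theorem 1:** Assume (A2), (B1)–(B3), and $g\asymp p^\delta$ with $0<\delta<2$. For large $n$, the following hold together with probability at least $1-3p^{-\epsilon/8}$.

A. $P(\mathcal G_{2,d}\mid\mathcal G_d,\mathbf y)\le p^{-d}$.

B. $P(\gamma_c\mid\mathcal G^\star,\mathbf y)\ge(1+p^{-\delta/2+9\epsilon})^{-1}$ for every $\gamma^\star\in\mathcal G_{1,d}$.

C. $P_2(\gamma_c\mid\mathbf y)\ge1-2p^{-\delta/4}$.

If $r+s<1$, then $(\log n)^2=o(n^r)$ and $n^r\log n=o(n^{1-s})$. The hypotheses of the Claim then imply (B1)–(B3), which gives the following.

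**Corollary 1:** The Claim is true whenever $r+s<1$.

**Remark 1:** In this range, MD's quantitative bounds for the separate stages are also recovered. Part B with small $\epsilon$ implies their Theorem 2. Their Theorem 1 is derived in Section A.2.4.

### 3.2. Inconsistency when $1-s\le r<1$

**Theorem 2:** Assume (A1) with $r<1$, and let $d\asymp\log n$, $g\asymp p^\delta$ with $0<\delta<2$, and $\sigma=1$. There are non-random designs, with centered columns of squared length $(1+o(1))n$, for which $\gamma_c=\{1\}$ and $\mu=x_1$ have the following properties.

A. Assumptions (A2) and (A3) hold. Uniformly over non-supermodels with $|\gamma|\le(\log n)^2$,
$$\Delta(\gamma)\ge(2-o(1))\,\frac{d^2\log p}{|\gamma|}.\tag{4}$$

B. With probability tending to one,
$$P_2(\gamma_c\mid\mathbf y)\le P(\mathcal G_{1,d}\mid\mathcal G_d,\mathbf y)\le p^{-1+o(1)}.$$

If $1-s\le r<1$, then $\Delta_0\asymp\log p$. For $|\gamma|=O(\log n)$, the right side of (4) is at least of order $\log n\,\log p$. Hence (A4) holds and **the Claim is false**. One instance is $r=3/4$, $s=1/3$, $\xi=1/8$. Taking $|\gamma|\le d$ in (4) also shows that the constant 25 in (B3) cannot be replaced by any constant below 2.

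In these designs, every inactive column is a perturbed copy of $x_1$. The average of $d$ well-chosen copies reproduces the signal and fits $d$ directions of the noise. A supermodel spends one place on $x_1$ and can fit only $d-1$ such directions.

**Remark 2:** The gap in MD's argument is in the display after their equation (9), and it recurs in the proof of their Theorem 2. The term $\mathbf e'(\Pi_{\gamma_c}-\Pi_\gamma)\mathbf e$ is discarded, although it can be negative and of order $d\log p$. The cross term, which depends on $\gamma$, is also bounded through $|\mu'\mathbf e|$, and that bound does not hold in general.

### 3.3. The case $r=1$

**Proposition 1:** Assume (A1) with $r=1$.

A. No sequence of designs satisfies (A3), so the Claim is vacuous.

B. If (A3) is imposed only on nonzero eigenvalues, or only for $|\gamma|\le d$, then the Claim is false.

**Remark 3:** Theorem 1 does allow $\log p=b_0n$ when $d\ge k$ is fixed and $b_0$ is small. For example, take $x_j=\sqrt n\,z_j$ from Lemma 1 below, with $N=n$ and $\eta=1/(4d)$, and set every true coefficient equal to $\sigma$. Such vectors exist if $b_0<\eta^2/16$. Any $2d$ columns have Gram eigenvalues in $[n/2,3n/2]$, so (B1)–(B3) hold if also $b_0d\le\min\{\epsilon,1/50\}$. A bounded $d$ was used in the preprint of Mukhopadhyay and Dutta (2016), whose result for unknown variance assumes that $X$ has bounded rank.

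## 4. Concluding remarks

Screening compares about $p^d$ models, so noise alone can lower a residual sum of squares by about $2\sigma^2d\log p$. A separation exceeding a fixed multiple of this amount gives consistency by a short argument. Assumption (A4) guarantees such a separation when $r+s<1$, but its term $4\sigma^2k\log p$ involves the true size $k$ where the screening size $d$ is needed. The best constant in (B3) lies between 2 and 25, and we have not tried to determine it. Like MD's Theorem 3, our results concern exact draws from the restricted posteriors, not the search algorithms used in practice.

## A. ANNEXURE

Dividing $\mathbf y$ by $\sigma$ leaves the posterior unchanged, so we take $\sigma=1$. Throughout, $n$ is large, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform over the models considered. We write
$$L=\log p,\qquad V=\|\mathbf e\|^2,\qquad F(\gamma)=(V/R_\gamma)^{n/2}.$$

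### A.1. Auxiliary results

The proof of Theorem 1 uses only two standard tail bounds. For $h>1$, $u>0$ and $0<\eta<1$,
$$\Pr(\chi^2_m>2u)\le h^{m/2}e^{-(1-1/h)u},\qquad \Pr(|\chi^2_m-m|>\eta m)\le2e^{-m\eta^2/8}.\tag{5}$$
The first is Markov's inequality for $\exp\{(1-1/h)\chi_m^2/2\}$, whose mean is $h^{m/2}$. For the second, see Wainwright (2019, Example 2.11).

The following lemma is needed only to construct examples.

**Lemma 1:** Let $z_1,\dots,z_p$ be independent $N(0,I_N/N)$ vectors, and let $0<\eta<1$. With probability at least $1-2p^2e^{-N\eta^2/8}$, for every $q$, the Gram matrix of any $q$ of them has its eigenvalues in $[1-q\eta,1+q\eta]$.

**Proof:** The $p^2$ variables $\|z_i\|^2$ and $\|z_i\pm z_j\|^2/2$, $i<j$, each have the law $\chi^2_N/N$. By (5), all are within $\eta$ of 1 with the stated probability. Polarization then gives $|z_i'z_j|\le\eta$ for $i\ne j$. A $q\times q$ matrix with entries bounded by $\eta$ has norm at most $q\eta$. □

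### A.2. Main results

#### A.2.1. Proof of Theorem 1

**The noise.** We work on the event that
$$|V-n|\le\epsilon n,\qquad \|\Pi_\gamma\mathbf e\|^2\le2(1+\epsilon)jL\ \text{ for all supermodels of size }k+j,\ j\ge1.\tag{6}$$
There are at most $p^j$ supermodels of size $k+j$. By (5) with $h=n$, and by (B1), the event fails with probability at most
$$2e^{-n\epsilon^2/8}+\sum_{j\ge1}p^jn^{(k+j)/2}p^{-(1-1/n)(1+\epsilon)j}\le2p^{-\epsilon/8}+\sum_{j\ge1}(n^kp^{-\epsilon/2})^j\le3p^{-\epsilon/8}.$$

**The weights.** Let $|\gamma|\le d$. By (B2), each eigenvalue of $I+gX_\gamma'X_\gamma$ equals $p^\delta e^{O(\log n)}$. Since $d\log n=o(L)$, equation (1) becomes
$$w(\gamma)=V^{-n/2}\,p^{-(1+\delta/2)|\gamma|+o(1)}\,F(\gamma).\tag{7}$$
We bound $F$ using (2), the inequality $\log x\le x-1$, and the facts $dL\le\epsilon n$ and $\epsilon\le1/20$.

(i) *Supermodels, from below.* In (2), take $b$ to be $\beta$ padded with zeros. Since $\|\beta\|^2\le\|\mu\|^2/\tau_{\min}=O(n)=o(g)$, we get $R_\gamma\le V+1$. Hence
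$$\log F(\gamma)\ge-\frac n{2V}\ge-1.$$

(ii) *Supermodels of size $k+j$ with $j\ge1$, from above.* Dropping the penalty in (2) gives $R_\gamma\ge V-\|\Pi_\gamma\mathbf e\|^2\ge V-2(1+\epsilon)jL$. The last quantity is at least $(1-5\epsilon)n$. Hence
$$\log F(\gamma)\le\frac{1+\epsilon}{1-5\epsilon}\,jL\le(1+8\epsilon)jL.$$

(iii) *Non-supermodels.* Choose a supermodel $\gamma^+\supseteq\gamma$ of size $k+d$. For any $b$, the vector $v=\mu-X_\gamma b$ lies in the span of $X_{\gamma^+}$. We have $\|v\|\ge5\sqrt{dL}$ by (B3), and $2\|\Pi_{\gamma^+}\mathbf e\|\le3\sqrt{dL}$ by (6). By the Cauchy–Schwarz inequality,
$$\|\mathbf y-X_\gamma b\|^2=\|\mathbf e+v\|^2\ge V+\|v\|\left(\|v\|-2\|\Pi_{\gamma^+}\mathbf e\|\right)\ge V+10dL.\tag{8}$$
Hence $R_\gamma\ge V+10dL$, and
$$\log F(\gamma)\le-\frac n2\cdot\frac{10dL}{V+10dL}\le-\frac{5dL}{1+11\epsilon}\le-3dL.$$

**[Part A.]** Fix any $\gamma_1\in\mathcal G_{1,d}$. By (7), (i) and (iii), each of the at most $p^d$ models in $\mathcal G_{2,d}$ has weight at most $p^{-3d+o(1)}w(\gamma_1)$. Their total weight is therefore at most $p^{-d}w(\gamma_1)$.

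**[Part B.]** Let $\gamma\ne\gamma_c$ and $|\gamma|\le d$. By (7) and (i)–(iii),
$$\frac{w(\gamma)}{w(\gamma_c)}\le\begin{cases}p^{-(\delta/2-8\epsilon)j+o(1)}&\text{for a supermodel of size }k+j,\\ p^{2k-3d+o(1)}&\text{for a non-supermodel.}\end{cases}$$
Both bounds are at most $p^{-\delta/2+8\epsilon+o(1)}$, because $j\ge1$ and $2k-3d\le-1$. The class $\mathcal G^\star$ has fewer than $2^d=p^{o(1)}$ members, so these ratios sum over $\mathcal G^\star\setminus\{\gamma_c\}$ to at most $p^{-\delta/2+9\epsilon}$.

**[Part C.]** Since $9\epsilon<\delta/4$, parts A and B and equation (3) give
$$P_2(\gamma_c\mid\mathbf y)\ge(1-p^{-d})(1-p^{-\delta/4})\ge1-2p^{-\delta/4}.\qquad\square$$

#### A.2.2. Proof of Theorem 2

**The design.** Put $a=\sqrt{2L}$, $\eta=n^{-(1-r)/4}$ and $m=(\log n)^2$. Then $m\eta\to0$, $d^2\eta\to0$, $d^2L=o(n)$ and $L=o(n\eta^2)$.

Fix $x_1\perp\mathbf 1$ with $\|x_1\|^2=n$, and let $H=\{\mathbf 1,x_1\}^\perp$, of dimension $N=n-2$. Let $z_2,\dots,z_p$ be independent $N(0,\Pi_H/N)$ vectors, independent of $\mathbf e$, and set
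$$x_j=x_1+da\,z_j,\qquad j\ge2.$$
Put $\rho=\|\Pi_H\mathbf e\|/\sqrt N$ and $u_j=z_j'\mathbf e/\rho$. Given $\mathbf e$, the $u_j$ are independent standard normal variables. The following events hold with probability tending to one.

(E1) The conclusion of Lemma 1 holds for $z_2,\dots,z_p$.

(E2) $|V/n-1|\le\eta$, $\;|\rho^2-1|\le\eta$ and $(x_1'\mathbf e)^2/n\le\log n$.

(E3) $\max_j|u_j|\le a$ and $\sum_j\exp(u_j^2/2)\le np$.

(E4) At least $d$ of the $u_j$ lie in $[a-1,a]$.

Indeed, (E1) and (E2) follow from Lemma 1 and (5). Let $\phi$ be the standard normal density. The first part of (E3) fails with probability at most $2p\phi(a)/a\le1/a$. The second part then follows from Markov's inequality, since $E[\exp(u_j^2/2);\,|u_j|\le a]\le a=o(n)$. The count in (E4) is binomial, with mean at least $(p-1)\phi(a-1/2)/2\asymp e^{a/2}$. As $d=o(e^{a/2})$, Chebyshev's inequality gives (E4).

By Fubini's theorem, for each large $n$ we can fix values of $z_2,\dots,z_p$ satisfying (E1) such that (E2)–(E4) hold with probability tending to one over $\mathbf e$ alone. The design is now non-random. Its columns are centered and have squared length $n+O(d^2L)=(1+o(1))n$.

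**[Part A.]** Let $b\in\mathbb R^p$ have at most $m$ nonzero entries. Put $t=\sum_jb_j$, $B=\sum_{j\ge2}b_j^2$ and $K=2(1-m\eta)d^2L$. Then $Xb=tx_1+da\sum_{j\ge2}b_jz_j$ and $b_1^2\le2t^2+2mB$. By (E1),
$$\|Xb\|^2\ge nt^2+KB\ge2t^2+(2m+1)B\ge\|b\|^2.$$
For $|\gamma|\le m$, the trace of $X_\gamma'X_\gamma$ is at most $2mn\le n^2$. So (A3) holds with $\tau_{\min}=\tau_{\max}=1$.

If $b$ is supported on a model $\gamma$ with $1\notin\gamma$ and $|\gamma|\le m$, then $B\ge t^2/|\gamma|$. Hence
$$\|x_1-Xb\|^2\ge n(1-t)^2+\frac{Kt^2}{|\gamma|}\ge\left(\frac1n+\frac{|\gamma|}K\right)^{-1}.$$
Since $K=o(n)$, this proves (4). In particular, $\{1\}$ is the unique sparsest model whose span contains $\mu$. As $\|\mu\|^2=n$, (A2) holds.

**[Part B.]** Work on (E2)–(E4). Uniformly for $|h|\le3dL$,
$$\frac n2\log\frac V{V-h}=\frac h2+O\!\left(dL\eta+\frac{d^2L^2}n\right)=\frac h2+o(L).\tag{9}$$

A model $\gamma=\{1\}\cup S$ in $\mathcal G_{1,d}$, with $|S|=d-1$, spans the same space as $x_1$ and $\{z_j:j\in S\}$. By (E1)–(E3),
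$$V-R_\gamma\le\|\Pi_\gamma\mathbf e\|^2\le\log n+\frac{1+\eta}{1-d\eta}\sum_{j\in S}u_j^2=\sum_{j\in S}u_j^2+o(L).$$
By (9) and (E3), therefore,
$$\sum_{\gamma\in\mathcal G_{1,d}}F(\gamma)\le p^{o(1)}\Big\{\sum_{j\ge2}\exp(u_j^2/2)\Big\}^{d-1}\le p^{o(1)}(np)^{d-1}=p^{d-1+o(1)}.\tag{10}$$

Now let $D\in\mathcal G_{2,d}$ consist of $d$ indices supplied by (E4). Taking every coefficient in (2) equal to $1/d$ gives
$$\begin{aligned}R_D&\le\Big\|\mathbf e-a\sum_{j\in D}z_j\Big\|^2+1\\&\le V-2\rho\,da(a-1)+da^2(1+d\eta)+1=V-2dL+o(L).\end{aligned}$$
By (9), $F(D)\ge p^{d-o(1)}$. Formula (7) applies here, since it needs only (B2), $g\asymp p^\delta$ and $d\log n=o(L)$. Together with (3) and (10), it yields
$$P_2(\gamma_c\mid\mathbf y)\le P(\mathcal G_{1,d}\mid\mathcal G_d,\mathbf y)\le\sum_{\gamma\in\mathcal G_{1,d}}\frac{w(\gamma)}{w(D)}\le p^{-1+o(1)}.\qquad\square$$

#### A.2.3. Proof of Proposition 1

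**[Part A.]** Let $m=\lceil(2/b_0)\log n\rceil$, and apply (A3) to models of size at most $2m$. The vectors $\sum_{j\in S}x_j$ with $|S|=m$ have length at most $n\sqrt{m\tau_{\max}}$ and mutual distances at least $\sqrt{\tau_{\min}}$. The open balls of radius $\sqrt{\tau_{\min}}/2$ around them are disjoint. Comparing volumes in $\mathbb R^n$ gives
$$\binom pm\le\left(1+2n\sqrt{m\tau_{\max}/\tau_{\min}}\right)^n=\exp\{(1+o(1))n\log n\}.$$
This contradicts $\binom pm\ge(p/m)^m\ge\exp\{(2-o(1))n\log n\}$.

**[Part B.]** Take $b_0=2$, $d=\lfloor(\log n)/5\rfloor$, $\gamma_c=\{1,2\}$ and $\mu=x_1+x_2$. Let $x_1$ and $x_2$ be centered and orthogonal, each of squared length $17n$. Place all other columns in $H=\{\mathbf 1,x_1,x_2\}^\perp$. Every non-supermodel has $\Delta(\gamma)\ge17n$, while $\Delta_0=(16+o(1))n$. So (A2) and (A4) hold.

By (2), $R_{\{1\}}\le\|x_2+\mathbf e\|^2+1$ and $R_{\gamma_c}\ge\|(I-\Pi_{\gamma_c})\mathbf e\|^2$. The ratio of these bounds tends to 18 in probability. Apply (7) to these two models. With probability tending to one,
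$$\frac{w(\gamma_c)}{w(\{1\})}\le p^{-1}19^{n/2}\to0.$$
Every $\mathcal G^\star$ containing $\gamma_c$ also contains $\{1\}$, so $P_2(\gamma_c\mid\mathbf y)\to0$ in probability.

It remains to choose the other columns. If only nonzero eigenvalues are constrained, let them all equal one unit vector in $H$.

If only models of size at most $d$ are constrained, let $x_j=n^{1/4}G_j$ for $j\ge3$, with $G_j$ independent standard Gaussian vectors in $H$. By (5) with $h=2$, all $\|G_j\|^2\le12n$ with probability tending to one. The squared distance from one $G_j$ to the span of $d-1$ others is $\chi^2_\nu$, with $\nu=n-d-2$. Chernoff's bound gives
$$\Pr(\chi^2_\nu\le1)\le(e/\nu)^{\nu/2}=\exp\{-(1/2-o(1))n\log n\}.$$
There are at most $p^d\le\exp\{(2/5+o(1))n\log n\}$ such distances, so all exceed 1 with probability tending to one.

Fix a realization with both properties. Then $\|\sum_jb_jG_j\|\ge\max_j|b_j|$ whenever $b$ has at most $d$ nonzero entries. Thus any $d$ or fewer inactive columns have Gram eigenvalues in $[\sqrt n/d,\,12dn^{3/2}]\subset[1,n^2]$. The active columns add only the eigenvalue $17n$. □

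#### A.2.4. Proof of Remark 1

MD's Theorem 1 allows any $g\gtrsim n$. Let $r+s<1$, so that $\Delta_0\asymp n^{1-s}$ and $dL=o(\Delta_0/\log n)$. Replace (6) by the event that $|V/n-1|\le n^{-1/4}$ and $\|\Pi_\gamma\mathbf e\|^2\le\Delta_0/\log n$ for all supermodels of size $k+d$. By (5) with $h=2$, this event fails with probability at most
$$2e^{-\sqrt n/8}+p^d2^{(k+d)/2}e^{-\Delta_0/(4\log n)}\le\exp(-n^\xi).$$

On this event, step (i) gives $R_\gamma\le V+O(1)$ on $\mathcal G_{1,d}$. The first inequality in (8) gives $R_\gamma\ge V+(1-o(1))\Delta_0$ on $\mathcal G_{2,d}$. The ratio of determinants for two models of size $d$ is $e^{O(d\log n)}$. Both this ratio and the count $p^d$ are $e^{o(\Delta_0)}$. Since $\Delta_0=o(n)$, restoring $\sigma$ gives
$$\frac{\sum_{\gamma\in\mathcal G_{2,d}}w(\gamma)}{\min_{\gamma\in\mathcal G_{1,d}}w(\gamma)}\le\exp\left\{-(1-o(1))\frac{\Delta_0}{2\sigma^2}\right\}.$$
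As $\Delta_0\ge4\sigma^2k\log p$, this implies all three parts of MD's Theorem 1. □
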